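\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Sealed Challenges in Announcement Games: How Far System Losses Can Be Reduced in $r$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Far System Losses Can Be Reduced in $r$ Rounds}
\institute{}
\maketitle

\begin{abstract}
In an announcement game, such as an optimistic rollup, an invalid claim is accepted unless a validator pays to check it and proves it wrong. In the game of Liu and Zeng, the equilibrium system loss stays above a positive constant however many validators take part. We determine how far a redesign of the challenge period can lower it. Our setting has $n$ rational validators and an aggregator who acts independently of them. Only invalidity can be proved, the maximum fine is fixed and exceeds the verification cost, and bounties must be covered on average by forfeited aggregator deposits. If a trusted mechanism exchanges private messages with the validators for $r$ rounds, and they have no other channel, the least equilibrium loss is $\Theta(n^{-(1-1/r)})$. We find the leading constant for every fixed $r\ge2$. The lower bound applies to the best Nash equilibrium of any such mechanism. Our construction matches it in every equilibrium, by keeping a discovered fraud secret and using it to test the other validators. If account ownership is hidden and nobody holds more than half of the accounts, the loss grows by at most a logarithmic factor. If all messages are public, or each bounty is capped by a constant, the loss stays above a constant for any number of rounds.
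\end{abstract}

\section{Introduction}
Many systems accept a claim once it has been on display for some time without a successful objection. Checking the claim is costly, and a checker is usually paid for the work only when the claim turns out to be false. False claims must therefore occur often enough to make checking worthwhile, and some of them are accepted.

Optimistic rollups are the leading example. Liu and Zeng~\cite{LZ} model them as an announcement game with two roles:
\begin{itemize}
\item \textbf{Aggregator}: publishes a valid or an invalid block. An invalid block earns him $Z$ if it is finalized and costs him his deposit $S$ if it is caught.
\item \textbf{Validator}: either verifies the block at cost $C$ or free-rides. When a block is caught, the challengers share a bounty $\delta S$ and each free-rider pays a fine $F$.
\end{itemize}
They define the \emph{system loss} as the expected value taken by finalized invalid blocks, and recommend several ways to reduce it. One is to increase the number $n$ of validators. This can help only so much: every equilibrium of their game has attack probability at least $C/(\delta S+F+T)$, where $T$ is the validators' reward for a finalized block. The validators have $nF$ at risk in total, but only one fine appears in this bound.

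We ask how much of the total stake can be put to use with the same deposits and the same expected bounty. The answer depends on the number $r$ of rounds that fit into the challenge period, where a round is long enough to verify a block and report. Suppose a fraud is reported in private. The system now has a question whose answer it knows. It can put the question to all other validators and fine those who miss the fraud. A validator who is asked to check cannot tell whether he is the first to look or is being tested. A small chance of discovery in one round thus supports a much larger amount of checking in the next.

Our results are proved in the model of Section~\ref{sec:model}. The mechanism is trusted to keep secrets, validators communicate only through it, the aggregator moves once and controls no validator, and $F>C$. The bounty budget holds in expectation, so a rare prize may exceed $S$. The contributions are as follows.
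\begin{enumerate}
\item We determine the least equilibrium loss over all $r$-round mechanisms. It is $\Theta(n^{-(1-1/r)})$, uniformly in $r$. For fixed $r\ge2$ and $n\to\infty$ it equals
\[
(1+o(1))\,\frac{C}{(\delta S)^{1/r}\,\bigl(n(F-C)\bigr)^{1-1/r}}\cdot\frac{(S+B)Z}{S+Z},
\]
where $B$ is the honest aggregator's reward. Two rounds give order $n^{-1/2}$, and order $\log n$ rounds are necessary and sufficient for order $1/n$. The upper bound holds in every Nash equilibrium.
\item We extend the construction to the non-KYC scenario, in which a validator may secretly hold up to $k\le n/2$ of the $n$ accounts. The loss is then $O((\log(2k)/n)^{1-1/r})$.
\item We show that privacy and a rare large prize are both necessary. Without either one, the loss is bounded below independently of $n$ and $r$.
\end{enumerate}

\section{Related Works}
Luu et al.~\cite{Luu} identified the verifier's dilemma. Its equilibria in rollups were studied by Li~\cite{Li}, Landis~\cite{Landis}, Mamageishvili and Felten~\cite{MF}, and Liu and Zeng~\cite{LZ}. The last two papers are the closest to ours. Both analyze particular payment rules under which $n$ validators act simultaneously. Mamageishvili and Felten find that the attack probability in their symmetric equilibrium increases with $n$. They also mention a sequential variant in which validators see earlier posts. Our Theorem~\ref{thm:public} gives a lower bound for all such public mechanisms in the present model.

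Other designs use resources that our model excludes. TrueBit~\cite{TrueBit} has the announcer commit forced errors and pays jackpots for finding them. Zhao et al.~\cite{Zhao} combine inserted flags with peer prediction. Attention mechanisms~\cite{MF,PoD,Anchuri} obtain evidence that a validator executed a \emph{valid} block, and can support equilibria without fraud. Our lower bounds do not apply to these designs. Mouallem et al.~\cite{Alert} pay the fines of silent nodes to those who raise an alert, which makes bribery quadratically expensive. Their total bounty grows with $n$, while our expected bounty does not. Collusion with the proposer is studied in~\cite{Hollow,Impossibility}, and optimal procurement of proofs against Byzantine provers in~\cite{BNW}. Commit--reveal schemes conceal challenges in~\cite{Hollow,Alert}, with the aim of making decisions simultaneous. We conceal a challenge in order to act on it in the next round.

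Several ideas in our construction come from elsewhere. Rahman~\cite{Rahman} disciplines a monitor with questions whose answers the principal knows. Gershkov and Szentes~\cite{GS} consult agents in sequence without telling them their positions. Hiding an uninformed request among informed ones is the basic device of incentivized exploration~\cite{KMP,MSS}, where it also produces geometric growth~\cite{SS}. Rare large prizes appear in~\cite{TrueBit,MF}. Sampling at geometrically spaced densities to isolate one member of a set of unknown size is standard~\cite{VV,BGI}. To our knowledge, the trade-off between rounds and equilibrium loss, and the separation between private and public challenges, are new.

\section{Model}\label{sec:model}
There is one aggregator and there are $n\ge2$ validators, all risk neutral. As in~\cite{LZ}, the validator set is given and the value $Z$ is public. Each validator holds one account (the KYC scenario), except in Section~\ref{sec:nonkyc}.

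\subsection{Parameters}
Table~\ref{tab:notation} lists the parameters, which are those of~\cite{LZ}. They are fixed in all asymptotic statements, and hidden constants may depend on them.

\begin{table}
\centering
\caption{Parameters of the game}\label{tab:notation}
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\
\hline
$Z$ & Aggregator's gain from a finalized invalid block\\
$B$ & Aggregator's reward for a valid block\\
$S$ & Aggregator's deposit\\
$\delta$ & Share of a forfeited deposit available for bounties\\
$T$ & Total validator reward for a finalized block\\
$C$ & Cost of verification\\
$F$ & Largest fine on one account ($f_pV$ in~\cite{LZ})\\
\hline
\end{tabular}
\end{table}

\begin{assumption}
A successful attack pays: $Z>B\ge0$. Also $S>0$, $T\ge0$ and $0<\delta\le1$.
\end{assumption}

\begin{assumption}
Verification is cheaper than the net bounty and cheaper than the fine: $0<C<\min\{\delta S-T,\,F\}$.
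\end{assumption}

Both assumptions are in force throughout. We write
\[
q=\frac{Z-B}{Z+S}\in(0,1),\qquad \Lambda=(1-q)Z=\frac{(S+B)Z}{S+Z},\qquad G=F+\frac Tn-C>0 .
\]

\subsection{Mechanisms and Payoffs}
The aggregator moves once and publishes an invalid block with probability $\beta$. Validity can be discovered only by verification. As in the multi-validator game of~\cite{LZ}, nobody can win a challenge by guessing.

\begin{definition}
An \emph{$r$-round mechanism} is a publicly known randomized procedure, with finitely many messages and coin outcomes. Each round $t=1,\dots,r$ has three steps.
\begin{enumerate}
\item The mechanism sends each validator a private message.
\item Each validator who has not yet verified may do so at cost $C$. He privately learns whether the block is valid, and obtains a fraud proof if it is not.
\item Each validator sends the mechanism a private message, which may include a fraud proof if he has one.
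\end{enumerate}
The mechanism then finalizes or rejects the block. It may reject only if it has received a fraud proof. It gives each validator $i$ a transfer $\pi_i\ge-F$.
\end{definition}

Validators know the round number and have no other channel. Validator $i$ obtains $\pi_i$, minus $C$ if he verified. The aggregator obtains $B$ from a valid block, $Z$ from a finalized invalid block, and $-S$ from a rejected block. An \emph{equilibrium} is a mixed Nash equilibrium. One exists because the game is finite.

Let $\PP_0$ denote probability when the block is valid, and $\PP_1,\EE_1$ probability and expectation when it is invalid. The system loss is
\[
\Loss=\beta\,\PP_1(\text{finalized})\,Z .
\]

\begin{definition}
The \emph{bounty} of validator $i$ is $b_i=\max\{\pi_i-\frac Tn\one_{\mathrm{finalized}},\,0\}$. An equilibrium is \emph{funded} if
\[
\EE_1\Bigl[\sum_i b_i\Bigr]\le\delta S\cdot\PP_1(\mathrm{rejected}).
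\]
\end{definition}

This is the rule of~\cite{LZ}, that bounties come from the share $\delta$ of the forfeited deposit, imposed on average. As there, fines are not passed on to challengers. Passing them on would let an aggregator stage a fraud in order to collect them~\cite{MF}. Nothing limits the transfers beyond this budget and the bound $\pi_i\ge-F$.

\section{Equilibrium Analysis}
We first reduce the loss to the attack probability. Complete proofs of all results are in the Appendix.

\begin{lemma}\label{lem:agg}
In every equilibrium, $\beta>0$, $\PP_1(\mathrm{rejected})\le q$ and $\Loss\ge\beta\Lambda$. If $\beta<1$, the last two inequalities are equalities.
\end{lemma}

Our lower bounds all use one deviation: skip the verification and behave as if the block had been found valid. A validator's \emph{view} consists of his coins, the round number and the messages he has received.

\begin{lemma}\label{lem:skip}
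Fix an equilibrium, a validator $i$, and any set of views at which his strategy verifies. Let $E$ be the event that one of these views occurs. Then
\[
(1-\beta)\,C\,\PP_0(E)\le\beta\,\EE_1\bigl[(b_i+G)\one_E\bigr].
\]
\end{lemma}

\subsection{One round}
The $n$-validator game of~\cite{LZ} is a one-round mechanism. Our model also allows a validator to verify and withhold the proof, but this is worse than free-riding and does not change the equilibria. The bounties in that game total $\delta S$ on a rejected block and zero otherwise, so every equilibrium is funded.

With one round, the decision to verify is independent of validity. A fine then matters only as often as its owner would have verified. The case $r=1$ of Theorem~\ref{thm:lower} below gives, for every one-round payment rule and every funded equilibrium,
\begin{equation}\label{eq:one}
\Loss\ge\frac{\Lambda C}{\delta S+F+T}.
\end{equation}

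\subsection{Extension to two rounds}
We describe the idea informally for $r=2$ and $T=0$. With a small probability $p_1$, the mechanism asks one random validator to check in round~1 and offers him a prize $y$ for a fraud proof. He complies if $\beta y>C$. The budget allows $p_1y=q\delta S$.

If he finds a fraud, the mechanism asks all the others to check in round~2, under threat of the fine. Alternatively, with probability $p_2$, it asks nobody in round~1 and one random validator in round~2. A validator asked in round~2 cannot distinguish these cases. He complies if
\[
\beta\,p_1(n-1)(F-C)>p_2\,C .
\]
Put $K=(n-1)(F-C)$ and $p_2=p_1K/y$. Both conditions then read $\beta>C/y$. Deterrence needs $p_1+p_2$ to reach $q$, which gives $y^2=\delta S(y+K)$. Hence $y$ has order $\sqrt n$ and the attack probability has order $n^{-1/2}$.

\subsection{Extension to $r$ rounds}
\begin{definition}
For $K>0$, let $Y_r(K)$ be the unique $y>0$ such that
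\[
\delta S\sum_{t=1}^{r}\frac{K^{t-1}}{y^{t}}=1 .
\]
\end{definition}

\begin{lemma}\label{lem:Y}
We have $\delta S\le Y_r(K)\le\delta S+K$, and $Y_r(K+h)\le Y_r(K)+h$ for $h\ge0$. The ratio
\[
Y_r(K)\big/\bigl((\delta S)^{1/r}K^{1-1/r}\bigr)
\]
is at least $1$, is at most $2$ when $K\ge\delta S$, and tends to $1$ as $K\to\infty$ with $r$ fixed.
\end{lemma}

In the rest of this section, $K=(n-1)(F-C)$.

\subsubsection{The Lower Bound}
No use of messages or transfers makes verification grow much faster than in the two-round example.

\begin{theorem}\label{thm:lower}
Every funded equilibrium of every $r$-round mechanism satisfies
\[
\Loss\ge\frac{\Lambda C}{Y_r(K)+F+T}.
\]
\end{theorem}

\begin{proof}[Sketch]
Let $x_t$ be the probability that somebody has verified by round $t$. Play on valid and invalid blocks is the same until the first verification. So by round $t$ an invalid block attracts at most $(n-1)x_{t-1}$ extra verifications in expectation. Summing Lemma~\ref{lem:skip} over the validators bounds $x_t$ in terms of $x_{t-1}$, while deterrence requires $x_r\ge q$.
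\end{proof}

\subsubsection{The Decoy Mechanism}
For $y>0$ put
\begin{equation}\label{eq:p}
p_t=q\,\delta S\,\frac{K^{t-1}}{y^t}\qquad(1\le t\le r).
\end{equation}
Call $y$ \emph{admissible for $K$} if $y>C+T$ and $q<\sum_tp_t\le1$. The sum is continuous and strictly decreasing in $y$. It equals $q<1$ at $y=Y_r(K)\ge\delta S>C+T$. So every $y$ slightly below $Y_r(K)$ is admissible.

\begin{definition}\label{def:decoy}
For admissible $y$, the \emph{decoy mechanism} works as follows.
\begin{enumerate}
\item Secretly draw a round $\sigma$, equal to $t$ with probability $p_t$ and to $\infty$ with the remaining probability. Independently draw a uniformly random account $I$, the \emph{scout}.
\item In round $\sigma$, send the request ``check'' to $I$. The scout \emph{delivers} if account $I$ has submitted a fraud proof by the end of round $\sigma$.
\item If the scout delivers and $\sigma<r$, send the same request to all other accounts in round $\sigma+1$. In this case, every account that has not submitted a fraud proof by the end of round $\sigma+1$ is fined $F$.
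\item If the scout delivers and $\sigma=1$, pay the scout $y$.
\item After round $r$, reject the block if any fraud proof was received. Otherwise finalize it and pay $T/n$ to every account.
\end{enumerate}
All other messages from the mechanism are blank, and there are no other transfers. Transfers are revealed only after round $r$.
\end{definition}

\begin{theorem}\label{thm:upper}
Every equilibrium of the decoy mechanism is funded and satisfies
\[
\Loss\le\frac{\Lambda C}{y-T/n}.
\]
\end{theorem}

\begin{proof}[Sketch]
Suppose $\beta>C/(y-T/n)$. The prize makes the scout of round~1 deliver. If the scout of round $t-1$ delivers, the risk of being tested makes the scout of round $t$ deliver too. An invalid block is then rejected with probability above $q$, contrary to Lemma~\ref{lem:agg}.
\end{proof}

A validator who checks and reports whenever asked is never fined, and at most one validator is asked about a valid block. An unsolicited fraud proof still stops the block. Whatever the validators do, the expected bounty on an invalid block is at most $p_1y=q\delta S$.

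Let $\Loss_{\rm best}(n,r)$ be the infimum of the loss over all funded equilibria of all $r$-round mechanisms. Let $\Loss_{\rm worst}(n,r)$ be the infimum of the largest equilibrium loss, over the $r$-round mechanisms whose equilibria are all funded.

\begin{theorem}[Main Theorem]\label{thm:main}
For all $n\ge2$ and $r\ge1$, with $K=(n-1)(F-C)$,
\[
\frac{\Lambda C}{Y_r(K)+F+T}\le\Loss_{\rm best}(n,r)\le\Loss_{\rm worst}(n,r)\le\frac{\Lambda C}{Y_r(K)-T/n}.
\]
Both losses are $\Theta(n^{-(1-1/r)})$, with constants independent of $n$ and $r$. For fixed $r\ge2$ and $n\to\infty$, both equal
\[
\frac{(1+o(1))\,\Lambda C}{(\delta S)^{1/r}\bigl(n(F-C)\bigr)^{1-1/r}} .
\]
\end{theorem}

For example, take $n=1001$, $\delta S=F-C=1$ and $C,T\le10^{-3}$. Then $Y_2(K)\approx32.1$ and $Y_3(K)\approx103.7$. By~(\ref{eq:one}), every equilibrium of the game of~\cite{LZ} loses at least $\Lambda C/2.002$. For $y$ close to $Y_r(K)$, the worst equilibrium of the decoy mechanism improves on this by a factor of more than $16$ with two rounds, and more than $51$ with three.

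\section{Non-KYC Scenario}\label{sec:nonkyc}
Now let the $n$ accounts be partitioned among the validators before the announcement, with each validator holding at most $k<n$ of them. The mechanism knows $k$ but not the partition. A validator sees the messages to all his accounts and receives the sum of their transfers. He pays $C$ only once and can then submit the proof from every account. A group that pools its information and profits counts as one validator. The aggregator still holds no account.

Definition~\ref{def:decoy} is not enough here. A validator with two accounts who receives one request knows that he is the scout. We restore his uncertainty by sending decoys at a random density.

Draw $\ell$ uniformly from $\{0,1,\dots,\lceil\log_2k\rceil\}$, and form a set $D$ by including each account independently with probability $2^{-\ell}$. These draws are secret and independent of $\sigma$ and $I$. Let $\eta_k$ be the minimum, over $1\le j\le k$, of the probability that $D$ contains exactly one of $j$ given accounts. Put
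\[
K_k=\eta_k(n-k)(F-C).
\]
The \emph{sparse decoy mechanism} is Definition~\ref{def:decoy} with two changes. It uses $K_k$ in place of $K$ in~(\ref{eq:p}), and the requests in item~3 go only to $D\setminus\{I\}$. The fine in item~3 still applies to every account. For $k=1$ we have $\eta_1=1$ and recover the decoy mechanism.

\begin{theorem}\label{thm:sybil}
Let $1\le k<n$ and let $y$ be admissible for $K_k$. For every partition into sets of at most $k$ accounts, every equilibrium of the sparse decoy mechanism is funded and satisfies
\[
\Loss\le\frac{\Lambda C}{y-kT/n}.
\]
If $k\le n/2$, then $y$ can be chosen so that this bound is $O((\log(2k)/n)^{1-1/r})$, uniformly in $k$, $n$ and $r$.
\end{theorem}

\begin{proof}[Sketch]
Compare a validator who holds $j$ accounts with one who holds a single account. He is the scout $j$ times as often, but he risks a fine $j$ times as large. When another validator's scout triggers the decoys, he receives exactly one request with probability $\Omega(1/\log(2k))$. The factors $j$ cancel, and the induction of Theorem~\ref{thm:upper} applies.
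\end{proof}

The partition into single accounts is one of those allowed. By Theorem~\ref{thm:lower}, the guarantee for $k\le n/2$ is therefore optimal up to a factor $O((\log 2k)^{1-1/r})$. We do not know whether this factor is necessary. The sparse mechanism may fine an account that received no request, as the game of~\cite{LZ} fines free-riders. It never fines a validator who verifies in round~1 and reports at once from all his accounts.

\section{Public Challenges and Capped Bounties}
Besides extra rounds, the decoy mechanism uses private messages and a prize that grows with $n$. Neither can be dropped.

Call a mechanism \emph{public} if in each round it sends the same message to all validators, and this message includes everything it has received so far. Validators may still delay their proofs, raise false alarms, or send noisy hints about what they found.

\begin{theorem}\label{thm:public}
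For all $n$ and $r$, every funded equilibrium of every public $r$-round mechanism satisfies
\[
\Loss\ge\frac{\Lambda C}{C+\bigl(\sqrt{\delta S}+\sqrt{(F+T)/q}\,\bigr)^2}.
\]
\end{theorem}

\begin{proof}[Sketch]
Given an invalid block and a public history, let $\nu$ be the probability that nobody has verified yet. Earlier discoveries amplify the effect of a fine by at most $1/\nu$. But the first verification occurs at a history with $\nu<x$ with probability at most $x$. So for $x<q$, first verifications of total probability at least $q-x$ must be motivated with amplification at most $1/x$.
\end{proof}

\begin{proposition}\label{prop:cap}
If no bounty of a mechanism can exceed $J$, then every equilibrium satisfies $\Loss\ge\Lambda C/(J+F+T/n)$, for any number of rounds.
\end{proposition}

In particular, the loss stays above a constant if each bounty must be paid out of the deposit forfeited on the same block. Also, any mechanism that meets the bound of Theorem~\ref{thm:upper} must allow a bounty of at least $y-F-2T/n$. The prize of the decoy mechanism is thus nearly as small as possible.

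\section{Suggestion}
The results suggest the following for systems in which only invalidity can be proved.

\subsubsection{Increase $r$ together with $n$}
With one round, adding validators cannot bring the loss below~(\ref{eq:one}). With two rounds, quadrupling a large validator set halves the optimal loss. Beyond order $\log n$ rounds, only a constant factor remains to be gained.

\subsubsection{Seal the challenges}
A fraud proof should stay secret until the challenge period ends. The party holding it needs to check proofs and keep secrets, but it never executes a block. We assume such a party and do not give a cryptographic implementation. Our upper bounds also do not cover leaks between separate validators, or an aggregator who owns or bribes validators.

\subsubsection{Pool the forfeited deposits}
The share $\delta S$ of each forfeited deposit should go into a reserve that pays a rare prize for discovery in the first round. In equilibrium the reserve at least breaks even on average, though it needs capital to cover individual prizes. Later rounds need no bounty.

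\section*{Appendix}
Let $\tau_i$ be the round in which validator $i$ verifies, with $\tau_i=\infty$ if he never does, and let $\tau=\min_i\tau_i$. The coins of the mechanism and of the validators are independent of each other and of the aggregator's choice. For fixed coins, the plays on a valid and an invalid block agree up to and including the decisions to verify in round $\tau$. Therefore:
\begin{quote}
$(\ast)$ An event determined by $\tau$, by the set of validators with $\tau_i=\tau$, and by the messages sent before the first verification has the same probability under $\PP_0$ and $\PP_1$.
\end{quote}
Rejection needs a fraud proof, so $\PP_1(\text{rejected})\le\PP_1(\tau\le r)$.

\subsubsection{The proof of Lemma~\ref{lem:agg}}
\begin{proof}
The aggregator's gain from attacking instead of publishing a valid block is
\[
Z-(Z+S)\,\PP_1(\text{rejected})-B=(Z+S)\bigl(q-\PP_1(\text{rejected})\bigr).
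\]
Suppose $\beta=0$. A validator who verifies with positive probability would gain by skipping the verification and acting as if the result were ``valid''. Hence $\PP_0(\tau\le r)=0$, and $(\ast)$ gives $\PP_1(\text{rejected})=0$. Attacking is then strictly better, a contradiction.

So $\beta>0$, and the displayed gain is nonnegative. It is zero if $\beta<1$. The claims about $\Loss$ follow from its definition. The same argument applies when validators hold several accounts. \qed
\end{proof}

\subsubsection{The proof of Lemma~\ref{lem:skip}}
\begin{proof}
Let $i$ follow his strategy until one of the given views occurs. At that point he does not verify, and he continues as his strategy prescribes after the result ``valid''. If he later receives messages that cannot arise on a valid block, he sends a fixed message containing no proof. Outside $E$ the play is unchanged.

On $E$ with a valid block, all messages and transfers are unchanged and he saves $C$. On $E$ with an invalid block, his original payoff is at most $b_i+T/n-C$ and his new payoff is at least $-F$. He thus loses at most $b_i+G$, where $b_i$ refers to the original play. The deviation is not profitable, which gives the inequality. \qed
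\end{proof}

\subsubsection{The proof of Lemma~\ref{lem:Y}}
\begin{proof}
Write $y=Y_r(K)$ and $\rho=K/y$. The defining equation gives
\[
y=\delta S\sum_{j=0}^{r-1}\rho^j,\qquad
K=\delta S\sum_{j=1}^{r}\rho^j,\qquad
y-K=\delta S(1-\rho^r).
\]
The first and third identities give $\delta S\le y\le\delta S+K$. By the second, $\rho$ increases with $K$ and tends to infinity with it. By the third, $y-K$ then decreases with $K$, so $Y_r(K+h)\le Y_r(K)+h$.

The $r$-th power of the ratio in the lemma is
\[
\frac{y^r}{\delta S\,K^{r-1}}=\frac{y}{\delta S\,\rho^{r-1}}=\sum_{j=0}^{r-1}\rho^{-j}.
\]
This is at least $1$, and for fixed $r$ it tends to $1$ as $\rho\to\infty$. If $K\ge\delta S$, then $\rho\ge K/(\delta S+K)\ge1/2$, so the sum is less than $2^r$. \qed
\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:lower}}
\begin{proof}
By Lemma~\ref{lem:agg} it suffices to show that $C/\beta\le Y_r(K)+F+T$. If $\beta=1$, this follows from $C<F$. Let $\beta<1$. Then $\PP_1(\text{rejected})=q$, and $\EE_1[\sum_ib_i]\le q\delta S$ because the equilibrium is funded.

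Let $N_t$ be the number of validators with $\tau_i\le t$, and $N_t'$ the number with $\tau_i=\tau\le t$. Put
\[
x_t=\PP_1(\tau\le t),\qquad M_t=\EE_1[N'_t].
\]
Then $x_0=0$, $x_r\ge q$ and $M_t\ge x_t$. By $(\ast)$, $N'_t$ has expectation $M_t$ on a valid block as well. Since $N_t\ge N'_t$,
\begin{equation}\label{eq:valid}
\sum_i\PP_0(\tau_i\le t)\ge M_t .
\end{equation}
If $\tau\ge t$, then $N_t=N'_t$. If $\tau<t$, then $N'_t\ge1$, so $N_t\le N'_t+n-1$. Hence
\begin{equation}\label{eq:invalid}
\sum_i\PP_1(\tau_i\le t)\le M_t+(n-1)x_{t-1}.
\end{equation}
Apply Lemma~\ref{lem:skip} with $E=\{\tau_i\le t\}$ and sum over $i$. Using $b_i\ge0$, $G>0$, (\ref{eq:valid}) and (\ref{eq:invalid}), we get
\[
(1-\beta)CM_t\le\beta\bigl(q\delta S+GM_t+(n-1)G\,x_{t-1}\bigr).
\]
Put $z=C/\beta-F-T/n$ and $K'=(n-1)G=K+(n-1)T/n$. After division by $\beta$, the inequality becomes
\[
zM_t\le q\delta S+K'x_{t-1}.
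\]
If $z\le0$, then $C/\beta\le F+T/n$ and we are done. Otherwise $x_t\le(q\delta S+K'x_{t-1})/z$ for every $t$. Induction from $x_0=0$ gives
\[
q\le x_r\le q\,\delta S\sum_{t=1}^r\frac{(K')^{t-1}}{z^t}.
\]
The sum is strictly decreasing in $z$, so $z\le Y_r(K')$. By Lemma~\ref{lem:Y}, $z\le Y_r(K)+(n-1)T/n$. Therefore $C/\beta\le Y_r(K)+F+T$. \qed
\end{proof}

\subsubsection{The proof of Theorems~\ref{thm:upper} and~\ref{thm:sybil}}
\begin{proof}
Theorem~\ref{thm:upper} is the case $k=1$ of Theorem~\ref{thm:sybil}, so we prove the latter. We first bound $\eta_k$. For $1\le j\le k$, take $\ell=\lceil\log_2j\rceil$ and $\theta=2^{-\ell}\in(1/(2j),1/j]$. Given this $\ell$, the set $D$ contains exactly one of $j$ given accounts with probability $j\theta(1-\theta)^{j-1}$. This is $1$ for $j=1$, and at least $\frac12(1-1/j)^{j-1}\ge1/(2e)$ otherwise. Thus
\begin{equation}\label{eq:eta}
\eta_k\ge\frac{1}{2e\,(1+\lceil\log_2k\rceil)}>0 .
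\end{equation}

Fix a partition and an equilibrium. Suppose, for a contradiction, that
\begin{equation}\label{eq:big}
\beta\,(y-kT/n)>C .
\end{equation}
For an account $a$ with owner $i$, let $H_{a,t}$ be the following event: no account of $i$ receives a request before round $t$, and $a$ is his only account to receive one in round $t$. Validator $i$ observes whether $H_{a,t}$ occurs, and it determines all messages he has received through step~1 of round $t$.

\smallskip\noindent
\emph{Claim.} For every round $t$ and account $a$, every pure strategy that the owner of $a$ plays with positive probability has this property: on $H_{a,t}$ with an invalid block, account $a$ submits a fraud proof by the end of round $t$.

\smallskip
The event $\{\sigma=t,\,I=a\}$ implies $H_{a,t}$. So the claim for $t$ implies that, on an invalid block with $\sigma=t$, the scout delivers. This holds whatever the other validators do, since they cannot affect the messages that the scout's owner receives through round $\sigma$.

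We prove the claim by induction on $t$. Let $i$ own $a$ and hold $j\le k$ accounts. Whatever strategy $i$ uses, $H_{a,t}$ is, up to a null event, the disjoint union of three events.
\begin{enumerate}
\item[(i)] The block is valid, $\sigma=t$ and $I=a$. This has probability $(1-\beta)p_t/n$.
\item[(ii)] The block is invalid, $\sigma=t$ and $I=a$. This has probability $\beta p_t/n$.
\item[(iii)] For $t\ge2$ only: the block is invalid, $\sigma=t-1$, the scout belongs to another validator, and $a$ is the only account of $i$ in $D$.
\end{enumerate}
In (iii) the scout delivers by the induction hypothesis, so the decoys are indeed sent. By symmetry among the $j$ accounts of $i$, the probability $d$ of (iii) satisfies
\[
d\ge\beta\,p_{t-1}\,\frac{n-k}{n}\cdot\frac{\eta_k}{j}>0 .
\]
Since $jF-C\ge j(F-C)$ and $K_kp_{t-1}=yp_t$, it follows that
\begin{equation}\label{eq:d}
d\,(jF-C)\ge\frac{\beta p_{t-1}K_k}{n}=\frac{\beta\,y\,p_t}{n}\qquad(t\ge2).
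\end{equation}

Let $s$ be a pure strategy of $i$ that lacks the property. Define $s'$ to agree with $s$ before round $t$, and throughout if $H_{a,t}$ does not occur. On $H_{a,t}$, strategy $s'$ verifies in round $t$ unless it has already done so. If the block is invalid, it submits the proof from all $j$ accounts in round $t$. It takes no later action.

In (i), both strategies receive the transfer $jT/n$. In (ii), $s'$ receives $y\one_{t=1}$ and pays no fine. Under $s$ the scout does not deliver, so $s$ receives $jT/n$ if the block is finalized and $0$ otherwise. In (iii), $s'$ receives $0$, while $s$ pays $F$ for each account that has not submitted by the end of round $t$. There are two cases.

\smallskip\noindent
\emph{Case 1: on $H_{a,t}$ with an invalid block, $s$ submits no proof from any account by the end of round $t$.} Switching to $s'$ raises the verification cost by at most $C$. So it gains at least $-C$ in (i), at least $y\one_{t=1}-kT/n-C$ in (ii), and at least $jF-C$ in (iii). Using (\ref{eq:d}) when $t\ge2$, the expected gain is at least
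\[
\frac{p_t}{n}\Bigl(\beta\Bigl(y-\frac{kT}{n}\Bigr)-C\Bigr),
\]
which is positive by~(\ref{eq:big}).

\smallskip\noindent
\emph{Case 2: $s$ submits a proof by then from some other account, but not from $a$.} Then $s$ verifies by round $t$ on $H_{a,t}$. It does so on a valid block too, because it decides to verify before learning the result and has seen the same messages. Hence $s'$ has no additional cost, and an invalid block is rejected under both strategies. Switching gains $0$ in (i), $y\one_{t=1}$ in (ii), and at least $F$ in (iii). The expected gain is positive, through (ii) if $t=1$ and through (iii) if $t\ge2$.

\smallskip
In both cases $s$ is not a best response. This proves the claim.

The claim gives $\PP_1(\text{rejected})\ge\sum_tp_t>q$, contradicting Lemma~\ref{lem:agg}. So~(\ref{eq:big}) fails, and since $y>C+T$,
\[
\beta\le\frac{C}{y-kT/n}<1 .
\]
Lemma~\ref{lem:agg} now gives $\PP_1(\text{rejected})=q$ and $\Loss=\beta\Lambda\le\Lambda C/(y-kT/n)$. The only bounty is the prize $y$, which is paid with probability at most $p_1$ on an invalid block. As $p_1y=q\delta S$, the equilibrium is funded.

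Finally let $k\le n/2$, and choose an admissible $y\ge Y_r(K_k)/2$. Since $y>C+T$, we have $y-kT/n\ge y-T\ge yC/(C+T)$. By Lemma~\ref{lem:Y},
\[
\frac{\Lambda C}{y-kT/n}\le\frac{2\Lambda(C+T)}{(\delta S)^{1/r}K_k^{1-1/r}} .
\]
By~(\ref{eq:eta}), $K_k\ge cn/\log(2k)$ for a constant $c>0$ depending only on $F-C$. Also $(\delta S)^{1/r}c^{1-1/r}\ge\min\{\delta S,c\}$ for all $r$. This gives the uniform bound. \qed
\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:main}}
\begin{proof}
The first inequality is Theorem~\ref{thm:lower}. The second holds because every mechanism has an equilibrium. The third follows from Theorem~\ref{thm:upper} as $y$ increases to $Y_r(K)$.

Since $Y_r(K)\ge\delta S>T$, both denominators lie between $(1-T/(\delta S))\,Y_r(K)$ and $(1+(F+T)/(\delta S))\,Y_r(K)$. If $K\ge\delta S$, Lemma~\ref{lem:Y} puts $Y_r(K)$ within a factor $2$ of
\[
(\delta S)^{1/r}(F-C)^{1-1/r}\cdot(n-1)^{1-1/r}.
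\]
The factor before the dot lies between $\delta S$ and $F-C$ for every $r$. If $K<\delta S$, then $n$ is bounded by a constant and $\delta S\le Y_r(K)\le2\delta S$. This proves the uniform order. For fixed $r\ge2$, $Y_r(K)\to\infty$ as $n\to\infty$. Both denominators are then $(1+o(1))Y_r(K)$, and the limit in Lemma~\ref{lem:Y} gives the leading constant. \qed
\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:public}}
\begin{proof}
Put $c=C/\beta-C\ge0$. By Lemma~\ref{lem:agg} and $G\le F+T$, it suffices to show that $c\le(\sqrt{\delta S}+\sqrt{G/q})^2$. We may assume $\beta<1$. Then $\PP_1(\tau\le r)\ge q$ and $\EE_1[\sum_ib_i]\le q\delta S$.

A \emph{history} $h$ of round $t$ lists all messages through step~1 of that round. Every validator observes it. We consider only histories with $\PP_1(h)>0$.

On an invalid block, $h$ occurs exactly when each party, given the other parties' messages in $h$, sends its own messages in $h$. This is a separate condition on each party's coins. So the validators' coins remain independent under $\PP_1(\cdot\mid h)$. Given $h$, the events $\{\tau_j\ge t\}$ and $\{\tau_j=t\}$ depend only on the coins of $j$. Define
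\[
\nu(h)=\PP_1(\tau\ge t\mid h)=\prod_j\PP_1(\tau_j\ge t\mid h),\qquad
m_i(h)=\PP_1(h,\ \tau_i=\tau=t).
\]
Let $E_{i,h}$ be the event that $h$ occurs and $\tau_i=t$. By independence,
\begin{equation}\label{eq:product}
m_i(h)=\PP_1(E_{i,h})\prod_{j\ne i}\PP_1(\tau_j\ge t\mid h)\ge\nu(h)\,\PP_1(E_{i,h}).
\end{equation}
By $(\ast)$, also $\PP_0(E_{i,h})\ge m_i(h)$.

Fix $x\in(0,q)$. Call $h$ \emph{good} if $\nu(h)\ge x$, and \emph{bad} otherwise. Since $h$ is part of the view of $i$, Lemma~\ref{lem:skip} applies to $E_{i,h}$. Together with~(\ref{eq:product}), it gives for good $h$
\[
c\,m_i(h)\le\EE_1[b_i\one_{E_{i,h}}]+\frac Gx\,m_i(h).
\]
For fixed $i$ the events $E_{i,h}$ are disjoint, because $i$ verifies at most once. Summing over $i$ and over good histories of all rounds,
\begin{equation}\label{eq:sum}
\Bigl(c-\frac Gx\Bigr)\sum_i\sum_{h\text{ good}}m_i(h)\le q\delta S .
\end{equation}

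Let $\mathcal B$ be the set of bad histories all of whose earlier histories are good. At most one member of $\mathcal B$ occurs in a play. If the first verification happens at a bad history, then some $h\in\mathcal B$ occurs before anybody has verified. The $\PP_1$-probability of this is at most
\[
\sum_{h\in\mathcal B}\PP_1(h)\,\nu(h)\le x .
\]
So the first verification happens at a good history with probability at least $q-x$, and the double sum in~(\ref{eq:sum}) is at least $q-x$. Hence
\[
c\le\frac Gx+\frac{q\delta S}{q-x},
\]
which also holds trivially when $c\le G/x$. Taking $x=q\sqrt G/(\sqrt G+\sqrt{q\delta S})$ makes the right side equal to $(\sqrt{\delta S}+\sqrt{G/q})^2$. \qed
\end{proof}

\subsubsection{The proof of Proposition~\ref{prop:cap}}
\begin{proof}
If $\beta=1$, the bound follows from Lemma~\ref{lem:agg} and $C<F$. Otherwise $\PP_1(\tau\le r)\ge q>0$. Let $t$ be the first round with $\PP_1(\tau=t)>0$, and choose $i$ with $\PP_1(\tau_i=t)>0$. By $(\ast)$, almost surely nobody verifies before round $t$ on either kind of block. So $E=\{\tau_i=t\}$ has the same positive probability under $\PP_0$ and $\PP_1$. Lemma~\ref{lem:skip} gives $(1-\beta)C\le\beta(J+G)$, that is, $\beta\ge C/(J+F+T/n)$. Lemma~\ref{lem:agg} completes the proof. \qed
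\end{proof}

\end{document}
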